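# The Limits of Bellman Residual Minimization in Distributional Off-policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Qi and Wong showed that minimizing an energy Bellman residual learns return distributions on general state spaces without completeness, provided that the next state and the reward are both deterministic. We determine what remains when the reward is random, a change that is harmless for expected returns. We consider every estimator that minimizes the sample average of a real-valued function of the rewards and predicted distributions along $m$-step segments. With discount factor $\gamma$ and $N$ samples, the best worst-case energy error of such an estimator is
$$(\log N)^{-1-m\log_2(1/\gamma)},$$
up to powers of $\log\log N$. The lower bound holds under exact realizability, constant coverage and an arbitrarily small entropy exponent. It also holds for two candidates, one of which is polynomially close to the truth. The barrier is specific to loss minimization: we construct a pairwise-comparison estimator that converges polynomially from single transitions. For finite models it is minimax optimal simultaneously in the sample size, model size, coverage and horizon.

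## 1 INTRODUCTION

Distributional reinforcement learning studies the law of the discounted return (Bellemare et al., 2017). In distributional off-policy evaluation (OPE), this law must be estimated for a target policy from data collected by another policy. Guarantees for fitted methods assume completeness, meaning that the model is closed under the Bellman operator (Wu et al., 2023; Hong et al., 2025).

The Energy Bellman Residual Minimizer (EBRM) of Hong et al. (2024) needs only realizability. Outside the tabular case, their guarantee is an $O(N^{-1/2})$ error when each state-action pair determines both the next state and the reward (their Appendix A.9). They also propose a multi-step extension and suggest using trajectories to run it on general spaces (their Section 4.2). We ask how far this approach can be taken by changing the loss and the step level.

### 1.1 Reward Noise And Double Sampling

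The squared temporal-difference loss equals, in expectation, the squared Bellman residual plus a conditional variance (Baird, 1995). With deterministic dynamics, this is the variance of the reward. It does not depend on the candidate, so residual minimization works under realizability and coverage (Chen and Jiang, 2019; see also Foster et al., 2022).

For distributions, the corresponding term does depend on the candidate. A diffuse prediction is less sensitive to a random shift, and EBRM favors it. One might hope to remove this bias with another kernel, a likelihood, a correction term or a deconvolution. We show that all such repairs are limited to a logarithmic rate, and we find its exponent.

### 1.2 Existing Lower Bounds

Foster et al. (2022) and Jia et al. (2024) proved information-theoretic lower bounds under realizability and coverage. Their constructions need stochastic dynamics. Kaya and Hashemi (2026) give minimax lower bounds for tabular distributional evaluation. Rowland et al. (2019) and Cho et al. (2024) characterize statistics that admit exact or unbiased Bellman updates, but do not bound the error of general losses.

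In classical statistics, minimum contrast estimators can be suboptimal when the entropy integral diverges (Birgé and Massart, 1993). Our lower bound holds when that integral is bounded. To our knowledge, it is the first rate lower bound that covers all distributional Bellman losses at once.

### 1.3 Estimation By Pairwise Comparison

Bellman tournaments were introduced for value functions by Xie and Jiang (2021), under a coverage condition on every individual transition. The tournaments of van der Laan et al. (2026) use coercivity or estimated occupancy ratios. Our estimator compares return distributions and needs none of these conditions. It relies instead on deterministic dynamics, which make the set of possible Bellman backups an observable convex set.

Minimizing the maximum of antisymmetric test statistics follows Baraud et al. (2017) and Baraud (2021). Deriving a test from a convex program follows Goldenshluger et al. (2015).

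### 1.4 Summary

Our contributions are as follows. (1) We prove a logarithmic lower bound for every $m$-step Bellman loss (Theorem 3.1). (2) We construct a loss with the same exponent (Theorem 3.2). (3) We give an estimator with polynomial rates under random rewards (Theorem 4.1). (4) We show that it is minimax optimal for finite models (Theorem 4.3).

**Table 1.** Energy error with deterministic dynamics and realizability. Here $C$ is the coverage constant and $H=1/(1-\gamma)$.

| Method | Rewards | Model | Error |
|---|---|---|---|
| EBRM (Hong et al., 2024) | deterministic | finite entropy integral | $O(N^{-1/2})$ |
| EBRM (Section 2.3) | Gaussian | one parameter | inconsistent |
| Best $m$-step loss (Section 3) | random | entropy $\epsilon^{-\alpha}$ | $(\log N)^{-1-m\log_2(1/\gamma)+o(1)}$ |
| Tournament (Section 4) | random | entropy $\epsilon^{-\alpha}$ | $O(N^{-1/(1+\alpha)})$ |
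| Minimax rate (Section 4) | either | finite | $\asymp\min\{H,\,CH^2\log\lvert\Theta\rvert/N\}$ |

## 2 OFF-POLICY EVALUATION WITH DETERMINISTIC DYNAMICS

### 2.1 Background

Consider a Markov decision process (MDP) with a general state space, a discrete action space, discount factor $\gamma\in(0,1)$ and target policy $\pi$. Write $x=(s,a)$ and $H=1/(1-\gamma)$. Let $\Upsilon_\pi(x)$ be the law of $\sum_{t\ge0}\gamma^tR_t$ when $X_0=x$ and later actions follow $\pi$. A model is a family $\{\Upsilon_\theta:\theta\in\Theta\}$ of candidates for $\Upsilon_\pi$. The data distribution on state-action pairs is $b_\mu$.

**Assumption 2.1.** The next state is an unknown function $s'(x)$ of $x$. The reward has an unknown law $\rho_x$ on the closed unit ball of $\mathbb R^d$. All laws $\Upsilon_\theta(x)$ are supported in the closed ball of radius $H$.

**Assumption 2.2.** If $X_0\sim b_\mu$ and later actions follow $\pi$, then the law of $X_t$ is at most $Cb_\mu$ for every $t\ge0$.

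Assumption 2.2 is the coverage condition of Hong et al. (2024) for general spaces. We also use their measure of inaccuracy:
$$\mathcal E(P,Q)=2\mathbb E|Z-Y|-\mathbb E|Z-Z'|-\mathbb E|Y-Y'|,\qquad \bar{\mathcal E}(\Upsilon,\Upsilon')=\mathbb E_{X\sim b_\mu}\mathcal E\{\Upsilon(X),\Upsilon'(X)\},$$
where $Z,Z'\sim P$ and $Y,Y'\sim Q$ are independent.

We have $\mathcal E(P,Q)=\|P-Q\|^2$ for a Hilbert norm, namely a weighted $L_2$ norm of the difference of the characteristic functions $\phi_P,\phi_Q$ (Székely and Rizzo, 2013). For $d=1$,
$$\mathcal E(P,Q)=\frac2\pi\int_0^\infty\frac{|\phi_P(\omega)-\phi_Q(\omega)|^2}{\omega^2}\,d\omega. \tag{1}$$
In Fourier formulas, $\pi$ denotes the number unless it is a subscript. Convolution with a probability measure does not increase $\|\cdot\|$, and scaling by $c>0$ multiplies $\mathcal E$ by $c$. Also $\mathcal E\le2\mathbb W_1$, where $\mathbb W_1$ is the Wasserstein-1 distance, because $\mathcal E(P,Q)$ is the integral of a 2-Lipschitz function against $P-Q$. We put $\mathbb W_{1,\infty}(\Upsilon,\Upsilon')=\sup_x\mathbb W_1\{\Upsilon(x),\Upsilon'(x)\}$.

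Let $\Lambda_\theta(s)$ be the law of $\gamma Z$ for $Z\sim\sum_a\pi(a|s)\Upsilon_\theta(s,a)$. The Bellman operator and Bellman residual are
$$\mathcal T^\pi\Upsilon_\theta(x)=\rho_x*\Lambda_\theta(s'(x)),\qquad F(\theta)=\bar{\mathcal E}(\Upsilon_\theta,\mathcal T^\pi\Upsilon_\theta).$$
The target satisfies $\mathcal T^\pi\Upsilon_\pi=\Upsilon_\pi$.

### 2.2 Bellman Losses

At step level $m\ge1$, the data are $N$ independent segments
$$W=(S_0,A_0,R_0,\dots,S_{m-1},A_{m-1},R_{m-1},S_m),$$
where $X_0=(S_0,A_0)\sim b_\mu$ and later actions follow $\pi$. For $m=1$ these are ordinary offline transitions. Our hard instances have one action, so the lower bound also applies to segments generated by a behavior policy.

**Definition 2.3.** An *$m$-step Bellman loss* is a real-valued function of the form
$$\ell(\theta;W)=\ell\Big((A_t,R_t)_{t<m},\ \big(\pi(\cdot|S_t),\Upsilon_\theta(S_t,\cdot)\big)_{t\le m}\Big).$$
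An *$\ell$-minimizer* is any $\hat\theta\in\arg\min_{\theta\in\Theta}N^{-1}\sum_i\ell(\theta;W_i)$.

No continuity, convexity or boundedness is required. The function $\ell$ may be tuned to $N$, $\gamma$, $m$, $C$ and the constant $\alpha$ below. The restriction is that it sees a state only through the policy and the prediction there, and does not see the other candidates.

When no state is repeated, EBRM is the case $\ell=\mathcal E\{\Upsilon_\theta(X_0),\delta_{R_0}*\Lambda_\theta(S_1)\}$. The definition also includes its trajectory version, every other finite divergence between a prediction and its sampled backup, and every correction computed from the same quantities.

An *instance* consists of an MDP, a target policy, a data distribution and a model. We study two classes of instances with $d=1$ that satisfy Assumptions 2.1 and 2.2. Let $\mathcal N$ denote the covering number, with centers in $\Theta$.

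- **Realizable class $\mathfrak R(\alpha,C)$.** The model contains $\Upsilon_\pi$, and $\log\mathcal N(\Theta,\mathbb W_{1,\infty},\epsilon)\le\epsilon^{-\alpha}$ for $0<\epsilon\le1$.
- **Nearly realizable class $\mathfrak M_N(\alpha,C)$.** We have $|\Theta|=2$ and $\min_\theta\mathbb W_{1,\infty}(\Upsilon_\theta,\Upsilon_\pi)\le N^{-1/\alpha}$.

For $\alpha<2$, the first class has a bounded entropy integral. It therefore meets all the conditions of the general-space theorem of Hong et al. (2024), except that rewards may be random.

### 2.3 Inconsistency Of The Energy Loss

A Gaussian example shows the size of the bias. Take one action, a uniform state in $[0,1]$, $s'(s)=s$ and $N(0,1)$ rewards. Let $\Upsilon_v\equiv N(0,v)$, so that the true parameter is $1/(1-\gamma^2)$. The expected EBRM loss is
$$\sqrt{2/\pi}\,\Big\{2\sqrt{1+(1+\gamma^2)v}-(1+\gamma)\sqrt{2v}\Big\}.$$
It is strictly convex in $\sqrt v$ and is minimized at
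$$v=\frac{(1+\gamma)^2}{(1+\gamma^2)(1-\gamma)^2}.$$
For $\gamma=0.99$, the true variance is about $50$, while the loss selects about $20{,}000$.

## 3 LIMITS OF BELLMAN RESIDUAL MINIMIZATION

Throughout this section $d=1$, and
$$\Gamma=\gamma^m,\qquad \kappa=1+m\log_2(1/\gamma).$$

### 3.1 Lower Bound For Every Loss

The following is our main result. It is proved in Appendix A.1.

**Theorem 3.1 (Inaccuracy of every Bellman loss).** *Fix $\gamma\in(0,1)$, $m\ge1$ and $\alpha>0$, and let $N\ge N_0(\gamma,m,\alpha)$. For every $m$-step Bellman loss $\ell$, each of the classes $\mathfrak R(\alpha,7)$ and $\mathfrak M_N(\alpha,7)$ contains an instance on which, with probability at least $1/32$, some $\ell$-minimizer satisfies*
$$\bar{\mathcal E}(\Upsilon_{\hat\theta},\Upsilon_\pi)\ \ge\ (\log N)^{-\kappa}(\log\log N)^{-8}.$$

Informally, the exponent arises as follows. A bounded continuation law can erase, to polynomial accuracy, the part of the reward law at a frequency of order $\log N$ or higher. A loss that tries to read this part overfits when it has been erased. A loss that reads it only when it survives is biased in its choice of continuation.

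That bias must be outweighed at the successor state, where the relevant frequency is lower by a factor $\Gamma$. The bias is of first order and the penalty for error is of second order, so the required weight is squared at each step. Sampling noise permits only a polynomial range of weights, which allows $\log_2\log N$ steps. The highest usable frequency is therefore about $\Gamma^{-\log_2\log N}\log N=(\log N)^\kappa$, and the error is its reciprocal.

*Remark (Coverage and state spaces).* For $m=1$, the hard instances also satisfy the stronger Assumption 2.1 of Hong et al. (2024), with constant 7. They can be made continuous by attaching to each state a uniform label in $[0,1]$ that never changes. This preserves our Assumption 2.2, and no initial state is then sampled twice.

*Remark (Scope).* The hard instance may depend on $N$ and $\ell$. The words "some minimizer" are needed because every candidate minimizes a constant loss. The theorem does not cover fitted iteration or estimators that pool repeated visits, such as tabular EBRM. It makes no claim about exactly realizable models of fixed dimension.

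### 3.2 A Loss That Attains The Exponent

We treat low frequencies by deconvolving moments, and higher frequencies by weights that are squared from band to band. Characteristic-function forms of the Bellman equation were studied by Farahmand (2019) and, for finite state spaces, by Cai et al. (2026).

For laws $P,Q$ with moment generating functions $M_P,M_Q$, let $\mu_k(P,Q)$ be the $k$th derivative of $M_P/M_Q$ at zero. If $P=\rho*Q$, this is the $k$th moment of $\rho$. Set
$$K=\Big\lfloor\frac{\log N}{(\log\log N)^2}\Big\rfloor,\quad L=\lfloor\log_2K\rfloor,\quad \Omega=\frac K{e^2H},\quad I_j=(\Omega\Gamma^{1-j},\Omega\Gamma^{-j}],\quad w_j=2^{2^{L-j}}.$$
The sampled $m$-step backup has characteristic function
$$Y_\theta(\omega)=\exp\Big(i\omega\sum_{t<m}\gamma^tR_t\Big)\,\phi_{\Lambda_\theta(S_m)}(\gamma^{m-1}\omega).$$
Define
$$\ell^*(\theta;W)=e^{4K}\sum_{k=1}^K\Big\{\mu_k\big(\Upsilon_\theta(X_0),\Lambda_\theta(S_1)\big)-R_0^k\Big\}^2+\sum_{j=1}^L\frac{w_j}{|I_j|}\int_{I_j}\big|\phi_{\Upsilon_\theta(X_0)}(\omega)-Y_\theta(\omega)\big|^2d\omega. \tag{2}$$
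This loss depends on neither $\alpha$ nor $C$.

**Theorem 3.2 (Matching exponent).** *Fix $\gamma,m,\alpha,C$. There are $c,N_0$, depending only on these constants, such that the following holds for $N\ge N_0$. On every instance of $\mathfrak R(\alpha,C)\cup\mathfrak M_N(\alpha,C)$, with probability at least $1-1/N$, every $\hat\theta$ whose average $\ell^*$-loss is within $1/4$ of the infimum satisfies*
$$\bar{\mathcal E}(\Upsilon_{\hat\theta},\Upsilon_\pi)\le c\,(\log N)^{-\kappa}(\log\log N)^{2\kappa+1}.$$

The proof is in Appendix A.2. Together, the two theorems show that each additional step raises the optimal exponent by exactly $\log_2(1/\gamma)$. No fixed step level gives a polynomial rate.

## 4 BEYOND LOSS MINIMIZATION

In this section the data are single transitions, and the reward dimension $d$ is arbitrary.

### 4.1 Energy Bellman Tournament

Given an observed pair $(x,s')$ and a law $\rho$ on the unit ball, put
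$$\Psi_\theta(\rho)=\Upsilon_\theta(x)-\rho*\Lambda_\theta(s').$$
For two candidates, we find the reward law that best reconciles them:
$$D_{\theta\theta'}(x)=\min_\rho\big\{\|\Psi_\theta(\rho)\|^2+\|\Psi_{\theta'}(\rho)\|^2\big\}. \tag{3}$$
The pairs $(\Psi_\theta(\rho),\Psi_{\theta'}(\rho))$ form a compact convex set in a Hilbert space. Let $(\psi,\psi')$ be its unique point of smallest norm. This point depends continuously on the four laws in (3), and it does not use the observed reward $r$. Define
$$T_{\theta\theta'}(x,r,s')=\frac{\langle\psi,\Psi_\theta(\delta_r)\rangle-\langle\psi',\Psi_{\theta'}(\delta_r)\rangle}{1+D_{\theta\theta'}(x)},\qquad \hat\theta\in\arg\min_{\theta\in\Theta}\max_{\theta'\in\Theta}\hat T_{\theta\theta'}, \tag{4}$$
where $\hat T_{\theta\theta'}$ is the sample average of $T_{\theta\theta'}$. The estimator has no tuning parameter. It requires one convex problem for each observation and pair of candidates.

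### 4.2 Statistical Error Bound

The results of this subsection are proved in Appendix B.

**Theorem 4.1 (Inaccuracy of the tournament).** *Under Assumptions 2.1 and 2.2, let $\Theta$ be finite and $\delta\in(0,1)$. With probability at least $1-\delta$, the estimator (4) satisfies*
$$\bar{\mathcal E}(\Upsilon_{\hat\theta},\Upsilon_\pi)\le c\,CH^2\Big\{\min_{\theta\in\Theta}F(\theta)+\frac{\log(|\Theta|/\delta)}N\Big\},$$
*where $c$ is a universal constant.*

**Corollary 4.2 (Polynomial rates on the hard classes).** *With probability at least $1-\delta$, the tournament has error*

- *$O\big(CH^2\{N^{-1/(1+\alpha)}+\log(1/\delta)/N\}\big)$ on $\mathfrak R(\alpha,C)$, when run on a minimal $N^{-1/(1+\alpha)}$-net;*
- *$O\big(CH^2\{N^{-1/\alpha}+\log(2/\delta)/N\}\big)$ on $\mathfrak M_N(\alpha,C)$.*

Thus error $\varepsilon$ on $\mathfrak R(\alpha,7)$ costs the tournament $O(\varepsilon^{-1-\alpha})$ samples. The best Bellman loss needs $\exp(\varepsilon^{-1/\kappa+o(1)})$.

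**Theorem 4.3 (Minimax lower bound).** *Let $\gamma\ge1/2$, $C\ge4$ and $k,N\ge1$. There are a model with $|\Theta|=2^k$ and a family of realizable instances with deterministic rewards, satisfying Assumptions 2.1 and 2.2, on which every estimator $\hat\Upsilon$ has*
$$\max_{\text{instances}}\mathbb E\,\bar{\mathcal E}(\hat\Upsilon,\Upsilon_\pi)\ge\frac1{64}\min\Big\{H,\frac{CH^2k}N\Big\}.$$

Integrating Theorem 4.1 over $\delta$, and using $\bar{\mathcal E}\le4H$, gives a matching upper bound. For finite models with bounded rewards, the $N^{-1/2}$ rate of Hong et al. (2024) therefore improves to $CH^2\log|\Theta|/N$ and no further. Reward noise does not change this minimax rate. We do not claim that the nonparametric rate in Corollary 4.2 is optimal.

## A PROOFS FOR SECTION 3

### A.1 Proof Of Theorem 3.1

Notation in this subsection is local. Constants may depend on $(\gamma,m,\alpha)$, and $N$ is large in terms of these. Put
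$$L=\lceil\log_2\log_2N\rceil+4,\qquad u_*=1-1/L,\qquad q=1+4/\alpha.$$

#### A.1.1 Reward Laws With A Hidden Parity

The first lemma is a bounded, quantitative version of the classical fact that a common factor cannot always be cancelled from a convolution (Feller, 1971, Section XV.2a). The parameter $u$ tilts a lattice law toward even or odd points. Convolution with $\nu_0$ erases the tilt, while repeated convolution with $\nu_{u_*}$ preserves it.

**Lemma A.1.** *There are an integer $n=O(\log N)$ and functions $g,v$ on $\{-n,\dots,n\}$ such that $\nu_u=g+uv$ is a probability vector for every $u\in[-1,1]$, and:*

1. *$\nu_u(b)\ge N^{-2/3}$ for $|b|\le n$;*
2. *$\|g*v\|_1\le N^{-q}$;*
3. *$\mathcal E(\nu_u*\nu_{u_*}^{*j},\ \nu_{u'}*\nu_{u_*}^{*j})\ge c(u-u')^2/\sqrt L$ for $0\le j\le L$, where $c>0$ is a constant.*

*Proof.* Write $\hat f(\omega)=\sum_bf(b)e^{ib\omega}$. Let $\tau_k$ be the $k$-fold convolution of $(1/4,1/2,1/4)$ on $\{-1,0,1\}$, so that $\hat\tau_k(\omega)=\cos^{2k}(\omega/2)$. Set $\vartheta=2^{-4(q+1)}$ and $k=\lfloor\frac14\log_2N\rfloor$. Choose $n>k$ of order $\log N$ with
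$$2n\cos^{2(n-1)}(\vartheta/2)\le N^{-q-1}.$$

Let $\Xi$ be the sum of four independent uniform variables on $[-\vartheta/4,\vartheta/4]$. Define
$$\chi(b)=\mathbb Ee^{ib\Xi}=\Big\{\frac{\sin(\vartheta b/4)}{\vartheta b/4}\Big\}^4,\qquad f_0(b)=\frac{\chi(b)\,\tau_{n-1}(b)}{Z\,\tau_{n-1}(0)},\qquad f=f_0*\tau_1,$$
where $Z\ge1$ normalizes $f_0$. The law $f$ is symmetric and supported on $\{-n,\dots,n\}$, and $\hat f(\pi)=0$. Its variance is at most $\frac12+\sum_{b\in\mathbb Z}b^2\chi(b)$, which is a finite constant. Since $\tau_{n-1}(0)\ge1/(2n)$ and $|\Xi|\le\vartheta$,
$$|\hat f(\omega)|\le2n\,\mathbb E\cos^{2(n-1)}\frac{\omega+\Xi}2\le N^{-q-1}\qquad(2\vartheta\le|\omega|\le\pi). \tag{5}$$

Let $f_1$ be the convolution of $\tau_k$ with the uniform law on $\{-(n-k),\dots,n-k\}$. Then $f_1(b)\ge N^{-1/2}/(2n+1)$ for $|b|\le n$. Moreover, $|\hat f_1(\omega)|\le\vartheta^{2k}\le N^{-q-1}$ when $|\omega-\pi|\le2\vartheta$. Take
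$$g=(1-1/L)f+f_1/L,\qquad v(b)=(1-1/L)(-1)^bf(b).$$
Then $\sum_bv(b)=0$ and $\nu_u\ge f_1/L$, which proves part 1.

We have $\hat v(\omega)=(1-1/L)\hat f(\omega-\pi)$. Let $\omega\in[0,2\pi]$. If $|\omega-\pi|\le2\vartheta$, then $|\hat g(\omega)|\le N^{-q-1}$. Otherwise (5) gives $|\hat v(\omega)|\le N^{-q-1}$. Both transforms are bounded by 1, so Fourier inversion bounds each of the $4n+1$ coefficients of $g*v$ by $N^{-q-1}$. This proves part 2.

The variance bound gives $\hat f(\omega-\pi)\ge1-1/L$ when $|\omega-\pi|\le c'/\sqrt L$, for a constant $c'\in(0,2\vartheta]$. On this interval,
$$\hat v\ge(1-1/L)^2,\qquad \hat\nu_{u_*}\ge(1-1/L)^3-N^{-q-1}\ge1-4/L.$$
Hence $\hat v\,\hat\nu_{u_*}^{\,j}\ge(1-4/L)^{L+1}\ge e^{-9}$ there. Restricting (1) to this interval proves part 3. ∎

The second lemma uses the fourth moment method (Berger, 1997). It lets us avoid any bound on the size of the loss.

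**Lemma A.2.** *Let $Y_1,\dots,Y_N$ be independent copies of a finitely supported variable $Y$, each of whose values has probability at least $1/N$. If $\mathbb P(\sum_iY_i\le0)<1/16$, then $\mathbb EY>0$.*

*Proof.* Suppose $\mathbb EY\le0$. The case of constant $Y$ is immediate, so let $\sigma^2=\operatorname{Var}Y>0$. The hypothesis on the values gives $(Y-\mathbb EY)^2\le N\sigma^2$, and so $\mathbb E(Y-\mathbb EY)^4\le N\sigma^4$. Thus $U=\sum_i(Y_i-\mathbb EY)$ satisfies $\mathbb EU^4\le4(\mathbb EU^2)^2$.

Hölder's inequality gives $\mathbb E|U|\ge\frac12(\mathbb EU^2)^{1/2}$. Since $U$ is centered,
$$\tfrac12\mathbb E|U|=\mathbb E\{|U|\mathbf 1(U<0)\}\le\{\mathbb EU^2\cdot\mathbb P(U<0)\}^{1/2}.$$
Therefore $\mathbb P(\sum_iY_i\le0)\ge\mathbb P(U<0)\ge1/16$. ∎

#### A.1.2 Hard Instances

Let $h=1/(Ln)$. For independent $B\sim\nu_u$, $B'\sim\nu_t$ and $B_1,B_2,\dots\sim\nu_{u_*}$, define
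$$Q_j(u)=\text{law of }\Gamma^jh(B+B_1+\dots+B_j)\qquad(j\ge0),$$
$$P_j(u,t)=\text{law of }\Gamma^jh(B+B'+B_1+\dots+B_{j-1})\qquad(j\ge1).$$
Put $Q_{-1}(u_*)=\delta_0$, and note that $P_j(u,u_*)=Q_j(u)$. For $j\le L$ these laws are supported in $[-2,2]$. Part 2 of Lemma A.1 therefore gives
$$\mathbb W_1\{P_j(u,0),P_j(u',0)\}\le2|u-u'|\,\|g*v\|_1<N^{-4/\alpha}. \tag{6}$$

There is one action. A *module* $(j;u,t)$, with level $1\le j\le L$, consists of paths of $m$ states each. It has $M=N^3$ parallel *upper* paths, which all lead to one *middle* path. The middle path leads to one *lower* path, which leads to an absorbing state. Rewards are zero except at the last state of each path, where they are as follows.

| Path | Reward at its last state | Return law at its last state |
|---|---|---|
| upper | $\Gamma^jhB$, with $B\sim\nu_u$ | $P_j(u,t)$ |
| middle | $\Gamma^{j-1}hB'$, with $B'\sim\nu_t$ | $Q_{j-1}(t)$ |
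| lower | a draw from $Q_{j-2}(u_*)$ | $Q_{j-2}(u_*)$ |

All rewards lie in $[-1,1]$.

An MDP consists of two modules that share the absorbing state. The distribution $b_\mu$ gives mass $1/7$ to that state. It also gives mass $1/7$ to the upper, middle and lower states of each module, uniformly within each group. The mass of a non-absorbing state never exceeds its initial mass, so Assumption 2.2 holds with $C=7$.

Every candidate will be the return distribution of an MDP obtained by changing the parameters $u,t$ of the modules, with levels and dynamics fixed. The parameter $u$ is common to all upper paths of a module, except at one point in Section A.1.5.

Put $\zeta=1/(1000L^3)$. Call a candidate *inaccurate* if, in some module, one of the following holds:

- it changes $t$ by at least $\zeta$;
- the true and candidate values of $t$ both equal $u_*$, and it changes $u$ by at least $\zeta$.

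By part 3 of Lemma A.1, an inaccurate candidate has error at least
$$\frac{c\,\Gamma^Lh\,\zeta^2}{7m\sqrt L}\ \ge\ \frac{c''}{(\log N)^\kappa L^{15/2}}\ \ge\ (\log N)^{-\kappa}(\log\log N)^{-8}.$$

Fix one of the two classes in the theorem, and suppose that the conclusion fails for $\ell$. We then have the following property.

> **(∗)** Consider an instance of the class whose finite model consists of one *reference* and some inaccurate *rivals*. The probability that some rival has empirical loss at most that of the reference is less than $1/32$.

Indeed, on that event some minimizer is inaccurate. A two-element model that contains the truth is allowed in both classes.

#### A.1.3 From Empirical To Population Comparisons

Consider a segment that starts $i$ steps before the end of a path, where $0\le i<m$. Only one of its rewards, say $r$, can be nonzero. The predictions along it are fixed rescalings of the predictions $P$ and $P'$ at the ends of this path and the next. Its loss therefore has the form $\ell_i(P,P',r)$, with the same functions $\ell_i$ for all paths and instances. On segments that start in a lower path or at the absorbing state, all candidates have the same loss.

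For $I$ uniform on $\{0,\dots,m-1\}$ and an independent $B\sim\nu_u$, define
$$\lambda_j(u',t';u)=\mathbb E\,\ell_I\big(P_j(u',t'),\,Q_{j-1}(t'),\,\Gamma^jhB\big).$$
This is the expected loss of the candidate $(u',t')$ on the upper paths at level $j$. It is affine in $u$. For $j\ge2$, the expected loss of that candidate on the middle path is $\lambda_{j-1}(t',u_*;t)$.

Let $\beta_j(u')$ be the slope of $u\mapsto\lambda_j(u',u_*;u)$, and put
$$D_j(u';u)=\lambda_j(u',u_*;u)-\lambda_j(u,u_*;u),\qquad J_j=\beta_j(0)-\beta_j(u_*).$$
Affinity gives an identity familiar from scoring rules (Gneiting and Raftery, 2007):
$$D_j(u';u)+D_j(u;u')=(u'-u)\{\beta_j(u)-\beta_j(u')\}. \tag{7}$$

The loss difference between two candidates is a function of the starting group, the offset $I$ and the lattice reward. It vanishes outside the upper and middle groups. Each of its values thus has probability at least $N^{-2/3}/(7m)\ge1/N$. By (∗) and Lemma A.2, **in an allowed two-element model, an inaccurate rival has strictly larger expected loss than the reference.**

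Apply this to the true module $(j;u,u_*)$ and a rival that changes only $u$. We obtain
$$D_j(u';u)>0\qquad\text{whenever }|u-u'|\ge\zeta. \tag{8}$$
By (7), every $J_j$ is positive. Multiplying $\ell$ by a positive constant, we may assume that
$$\min_{1\le j\le L}J_j=J_{j_0}=1. \tag{9}$$

From now on the second module is $(j_0;0,u_*)$. To *mark* a rival means to change $u$ from $0$ to $u_*$ in this module. A marked rival is inaccurate, however close it is to the truth in the first module. By (7)–(9), marking raises the expected loss by $D_{j_0}(u_*;0)/7<1/7$. In the comparisons below we drop the common factor $1/7$.

#### A.1.4 Bounding The First Level

Let $u,u'\in[0,u_*]$ with $|u-u'|=u_*/N^2$. Take the first module to be $(1;u,u_*)$. The reference is the truth, and the rival changes $u$ to $u'$ and is marked.

Keep these two candidates fixed, but now draw the data with parameter $u'$ in the first module. The law of the whole sample changes by at most $N|u-u'|\le1/N$ in total variation. By (∗), the rival wins or ties with probability less than $1/32+1/N<1/16$. Lemma A.2, applied under the new law, gives $-D_1(u;u')+1>0$.

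The same holds with $u$ and $u'$ exchanged. For $u<u'$, identity (7) then gives $\beta_1(u)-\beta_1(u')<2N^2/u_*$. Summing over the $N^2$ steps from $0$ to $u_*$ yields
$$J_1\le4N^4. \tag{10}$$

#### A.1.5 Passing From One Level To The Next

**Lemma A.3.** *Let $2\le j\le L$ and let $K\ge1$ be an integer. Then*
$$J_j\le2L\Big(2K\sigma+\frac{J_{j-1}}K\Big) \tag{11}$$
*holds with $\sigma=1$. If $K\le500L^3$, it also holds with $\sigma=0$.*

*Proof.* Put $t_i=iu_*/K$ and $\mathcal U=\{-1,0,u_*,1\}$. The first module has level $j$, and we describe it by its parameters $(u,t)$. If $\sigma=1$, we mark all rivals. If $\sigma=0$, we mark none. In that case each rival below changes $t$ by $u_*/K\ge\zeta$, so it is inaccurate without marking.

For $i\ge1$ let $G_i(u)=\lambda_j(u,t_i;u)$. We claim that there is an **affine** function $G_0$ such that, for $u\in\mathcal U$ and $0\le i<K$,
$$-\sigma-D_{j-1}(t_{i+1};t_i)\ \le\ G_{i+1}(u)-G_i(u)\ \le\ \sigma+D_{j-1}(t_i;t_{i+1}). \tag{12}$$

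*The case $i\ge1$.* Take truth and reference $(u,t_i)$, and rival $(u,t_{i+1})$. Adding the expected loss differences on the upper paths, the middle path and the second module gives the left inequality. Exchanging $t_i$ and $t_{i+1}$ gives the right one.

*The case $i=0$ in $\mathfrak M_N(\alpha,7)$.* Set $G_0(u)=\lambda_j(0,0;u)$. For the right inequality, take truth and reference $(u,t_1)$, and rival $(0,0)$. For the left inequality, take truth $(u,0)$, reference $(0,0)$ and rival $(u,t_1)$. This instance belongs to the class by (6).

*The case $i=0$ in $\mathfrak R(\alpha,7)$.* Set
$$G_0(u)=\mathbb E\min_{u'\in\mathcal U}\ell_I\big(P_j(u',0),\,Q_{j-1}(0),\,\Gamma^jhB\big),\qquad B\sim\nu_u.$$
This function is affine, and $G_0(u)\le\lambda_j(u,0;u)$ for $u\in\mathcal U$. The left inequality therefore follows by taking truth and reference $(u,0)$, and rival $(u,t_1)$.

For the right inequality, take truth and reference $(u,t_1)$. Use $4^M$ rivals: each has $t=0$ and chooses an element of $\mathcal U$ separately for each upper path of the first module. By (6), the model has covering number at most 2 at radii $\epsilon\ge N^{-4/\alpha}$. At smaller radii its entropy is at most $\log(1+4^M)\le N^4\le\epsilon^{-\alpha}$. The instance thus belongs to $\mathfrak R(\alpha,7)$.

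For one segment, let $Y$ be the smallest loss of a rival minus the loss of the reference. Like the earlier loss differences, it satisfies the support condition of Lemma A.2. Also,
$$7\,\mathbb EY\le G_0(u)-G_1(u)+D_{j-1}(0;t_1)+\sigma.$$
With probability at least $1-N^2/M=1-1/N$, no two segments start in the same upper path. On this event a single rival attains all $N$ minima simultaneously. Hence (∗) gives $\mathbb P(\sum_iY_i\le0)<1/32+1/N<1/16$. Lemma A.2 yields $\mathbb EY>0$, which completes the proof of (12).

Now sum (12) over $i$. The two outer bounds do not depend on $u$. By (7), the values of $G_K-G_0$ on $\mathcal U$ lie in an interval of length
$$2K\sigma+\frac{u_*}K\sum_{i<K}\{\beta_{j-1}(t_i)-\beta_{j-1}(t_{i+1})\}\ \le\ 2K\sigma+\frac{J_{j-1}}K=:\Delta.$$
Recall that $G_K(u)=\lambda_j(u,u_*;u)$, and let $a$ be the slope of $G_0$. By (8), $D_j(u_*;1)>0$ and $D_j(0;-1)>0$. These two inequalities read
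$$\beta_j(u_*)>L\{G_K(1)-G_K(u_*)\}\ge a-L\Delta,$$
$$\beta_j(0)<G_K(0)-G_K(-1)\le a+\Delta.$$
Subtracting gives $J_j\le(L+1)\Delta\le2L\Delta$. ∎

#### A.1.6 Reaching The Contradiction

Since $J_{j-1}\ge1$, applying (11) with $\sigma=1$ and $K=\lceil\sqrt{J_{j-1}}\rceil$ gives $J_j\le10L\sqrt{J_{j-1}}$. Thus $y_j=J_j/(100L^2)$ satisfies $y_j\le\sqrt{y_{j-1}}$, and $y_1\le N^4$ by (10). As $2^{L-2}\ge4\log_2N$,
$$y_{L-1}\le N^{4/2^{L-2}}\le2,\qquad\text{so}\qquad J_{L-1}\le200L^2.$$
Finally, apply (11) with $j=L$, $\sigma=0$ and $K=500L^3$. This gives $J_L\le4/5$, which contradicts (9). ∎

### A.2 Proof Of Theorem 3.2

We return to the notation of Section 3.2. Constants may depend on $(\gamma,m,\alpha,C)$. A subscript $\pi$ in place of $\theta$ refers to the true return distribution.

#### A.2.1 Uniform Convergence

Let $P,P'$ be laws on $[-H,H]$, and let $z$ be complex with $|z|\le1/(2H)$. Then
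$$|M_P(z)-1|\le e^{1/2}-1<2/3,\qquad |M_P(z)-M_{P'}(z)|\le\mathbb W_1(P,P').$$
On this disk, $M_P/M_Q$ is therefore bounded by 5, and it is 18-Lipschitz in $(P,Q)$ for the larger of the two $\mathbb W_1$ distances. By Cauchy's estimate, the same bounds hold for $\mu_k$ after multiplication by $k!(2H)^k$.

We have $K\log K=o(\log N)$ and $w_j\le2^K$, and all frequencies in (2) are at most $K^{O(1)}$. Hence $\ell^*$ takes values in $[0,B_N]$ and is $B_N$-Lipschitz in $\mathbb W_{1,\infty}$, for some $B_N=N^{o(1)}$.

Both classes satisfy the entropy bound $\epsilon^{-\alpha}$. Apply Hoeffding's inequality to the truth and to a net of radius $\epsilon=N^{-1/(2+\alpha)}$. With probability at least $1-1/N$, the average and expected losses of the truth and of every candidate differ by at most
$$2B_N\epsilon+B_N\sqrt{\frac{\epsilon^{-\alpha}+\log(4N)}{2N}}\le\frac14.$$
Some candidate has loss at most that of the truth plus $B_NN^{-1/\alpha}\le1/4$. Every $\theta$ allowed by the theorem thus satisfies
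$$\mathbb E\ell^*(\theta;W)-\mathbb E\ell^*(\pi;W)\le1. \tag{13}$$

Fix such a $\theta$. Define
$$\Delta(x,\omega)=\phi_{\Upsilon_\theta(x)}(\omega)-\phi_{\Upsilon_\pi(x)}(\omega),\qquad \varepsilon(\omega)^2=\mathbb E|\Delta(X_0,\omega)|^2\le4.$$
Let $\varepsilon_j^2$ be the average of $\varepsilon(\omega)^2$ over $I_j$, for $0\le j\le L$.

#### A.2.2 Low Frequencies

Write $P=\Upsilon_\theta(x)$ and $Q=\Lambda_\theta(s'(x))$, and let $\mathsf m_k$ denote the $k$th moment. Put
$$\xi(x)^2=\sum_{k=1}^K\{\mu_k(P,Q)-\mathsf m_k(\rho_x)\}^2,\qquad V=\mathbb E\,\xi(X_0)^2.$$
The state $S_1$ is a function of $X_0$, and $\mu_k=\mathsf m_k(\rho_x)$ at the truth. The first term of (2) therefore contributes exactly $e^{4K}V$ to the left side of (13).

Leibniz's rule gives $\mathsf m_k(P)=\sum_l\binom kl\mu_l(P,Q)\,\mathsf m_{k-l}(Q)$. Hence, for $k\le K$,
$$|\mathsf m_k(P)-\mathsf m_k(\rho_x*Q)|\le\xi(x)(1+\gamma H)^k=\xi(x)H^k.$$
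For $0<\omega\le\Omega$, Taylor's formula and $K!\ge(K/e)^K$ now give
$$|\phi_P(\omega)-\phi_{\rho_x*Q}(\omega)|\le\xi(x)(e^{H\omega}-1)+\frac{2(H\omega)^{K+1}}{(K+1)!}\le H\omega\{e^K\xi(x)+2e^{-K}\}.$$
By the Bellman equation, $|\Delta(x,\omega)|$ is at most this quantity plus $\mathbb E\{|\Delta(X_1,\gamma\omega)|\mid X_0=x\}$. We iterate this inequality. The remainder vanishes because $|\Delta(x,\gamma^t\omega)|\le2H\gamma^t\omega$. Minkowski's inequality and Assumption 2.2 then yield
$$\varepsilon(\omega)\le\sqrt C\,H^2\omega\,(e^K\sqrt V+2e^{-K})\qquad(0<\omega\le\Omega). \tag{14}$$

#### A.2.3 High Frequencies

Fix $\omega$, and put $\Delta'=Y_\theta(\omega)-Y_\pi(\omega)$ and $U=\phi_{\Upsilon_\pi(X_0)}(\omega)-Y_\pi(\omega)$. Then $\mathbb E(U\mid X_0)=0$ and $\mathbb E|U|^2\le1$. By Jensen's inequality and Assumption 2.2,
$$f:=(\mathbb E|\Delta'|^2)^{1/2}\le\sqrt C\,\varepsilon(\Gamma\omega).$$
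The expected excess of the integrand in (2) is
$$\mathbb E|\Delta(X_0,\omega)-\Delta'|^2-2\operatorname{Re}\mathbb E(\overline{\Delta'}U)\ \ge\ \varepsilon(\omega)^2-2\varepsilon(\omega)f-2f\ \ge\ \varepsilon(\omega)^2-6\sqrt C\,\varepsilon(\Gamma\omega).$$
Since $\Gamma I_j=I_{j-1}$, inequality (13) implies
$$e^{4K}V+\sum_{j=1}^Lw_j\big(\varepsilon_j^2-6\sqrt C\,\varepsilon_{j-1}\big)\le1.$$
Because $w_j^2=w_{j-1}$, we have $6\sqrt Cw_j\varepsilon_{j-1}\le\frac12w_{j-1}\varepsilon_{j-1}^2+18C$. For large $N$, inequality (14) and $w_0\le e^K$ give
$$\tfrac12w_0\varepsilon_0^2\le CH^4\Omega^2(e^{3K}V+4e^{-K})\le\tfrac12e^{4K}V+1.$$
Combining these bounds,
$$e^{4K}V+\sum_{j=1}^Lw_j\varepsilon_j^2\le40CL. \tag{15}$$

#### A.2.4 Integrating Over Frequencies

By (1), the error is $\frac2\pi\int_0^\infty\varepsilon(\omega)^2\omega^{-2}d\omega$. We bound the integral on three ranges.

By (14) and (15), the range $(0,\Omega]$ contributes $O(KLe^{-2K})$. By (15), the bands $I_1,\dots,I_L$ contribute at most
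$$\sum_{j=1}^L\frac{\Gamma^{j-2}\varepsilon_j^2}\Omega\le\frac{40CL\,\Gamma^{L-2}}\Omega\sum_{i\ge0}\Gamma^{-i}2^{-2^i}=O\Big(\frac{L\Gamma^L}K\Big).$$
The remaining frequencies contribute at most $4\Gamma^L/\Omega$.

Since $\Gamma^L\le\Gamma^{-1}K^{1-\kappa}$, the total is $O(LK^{-\kappa})$, which is the stated bound. ∎

## B PROOFS FOR SECTION 4

### B.1 Proof Of Theorem 4.1 And Corollary 4.2

For a pair $\theta,\theta'$, write $D=D_{\theta\theta'}$, $\bar D=D/(1+D)$ and $\Delta(\theta,\theta')=\mathbb E\bar D(X_0)$.

#### B.1.1 Moments Of The Comparison Statistic

The minimum-norm property of $(\psi,\psi')$ gives, for every reward law $\rho$,
$$\langle\psi,\Psi_\theta(\rho)\rangle+\langle\psi',\Psi_{\theta'}(\rho)\rangle\ge D.$$
Because the dynamics are deterministic, $\psi$, $\psi'$ and $D$ are functions of $x$. Also, $\Psi_\theta(\delta_R)$ has conditional mean $\Psi_\theta(\rho_x)$. Therefore
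$$(1+D)\,\mathbb E(T_{\theta\theta'}\mid x)\ \ge\ D-2\sqrt D\,\|\Psi_{\theta'}(\rho_x)\|\ \ge\ D/2-2\|\Psi_{\theta'}(\rho_x)\|^2.$$

Let $\bar\rho$ attain the minimum in (3). Then $\|\Psi_\theta(\delta_r)-\psi\|\le\|\delta_r-\bar\rho\|\le2$, and likewise for $\theta'$. So
$$(1+D)|T_{\theta\theta'}|\le D+\sqrt{8D}\le3\sqrt{D(1+D)}.$$
We conclude that
$$\mathbb ET_{\theta\theta'}\ge\tfrac12\Delta(\theta,\theta')-2F(\theta'),\qquad \mathbb ET_{\theta\theta'}^2\le9\Delta(\theta,\theta'),\qquad |T_{\theta\theta'}|\le3. \tag{16}$$

#### B.1.2 From Compatibility To Closeness

We claim that
$$\bar{\mathcal E}(\Upsilon_\theta,\Upsilon_{\theta'})\le48CH^2\Delta(\theta,\theta'),\qquad \bar{\mathcal E}(\Upsilon_\theta,\Upsilon_\pi)\le4CH^2F(\theta). \tag{17}$$
Let $f(x)=\|\Upsilon_\theta(x)-\Upsilon_{\theta'}(x)\|$, which is at most $2\sqrt H$. The identity
$$\Upsilon_\theta(x)-\Upsilon_{\theta'}(x)=\psi-\psi'+\bar\rho*\{\Lambda_\theta(s')-\Lambda_{\theta'}(s')\}$$
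gives $f(x)\le\sqrt{2D(x)}+\sqrt\gamma\,\mathbb E\{f(X_1)\mid X_0=x\}$. Iterating up to the time $\tau=\inf\{t\ge0:D(X_t)>1\}$,
$$f(x)\le\mathbb E\Big\{\sum_{t<\tau}\gamma^{t/2}\sqrt{2D(X_t)}+2\sqrt H\gamma^{\tau/2}\ \Big|\ X_0=x\Big\}.$$
We have $\sum_t\gamma^{t/2}\le2H$, $D\mathbf 1(D\le1)\le2\bar D$ and $\mathbf 1(D>1)\le2\bar D$. The Jensen and Cauchy–Schwarz inequalities then give
$$\mathbb Ef(X_0)^2\le16H\sum_t\gamma^{t/2}\,\mathbb E\bar D(X_t)+16H\sum_t\gamma^t\,\mathbb E\bar D(X_t)\le48CH^2\Delta(\theta,\theta').$$

For the second claim, $\|\Upsilon_\theta(x)-\Upsilon_\pi(x)\|$ satisfies the same recursion with $\|\Psi_\theta(\rho_x)\|$ in place of $\sqrt{2D(x)}$. Iterating without stopping bounds its $L_2(b_\mu)$ norm by $2H\sqrt{CF(\theta)}$.

#### B.1.3 Selecting The Winner

Let $\theta_*$ minimize $F$. Put $\lambda=\log(|\Theta|/\delta)/N$ and $a=2F(\theta_*)+22\lambda$. By (16), Bernstein's inequality and a union bound, with probability at least $1-\delta$ every $\theta$ satisfies
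$$\hat T_{\theta\theta_*}\ \ge\ \tfrac12\Delta(\theta,\theta_*)-2F(\theta_*)-\sqrt{18\Delta(\theta,\theta_*)\lambda}-4\lambda\ \ge\ \tfrac14\Delta(\theta,\theta_*)-a.$$
The statistic is antisymmetric in its two candidates, so $\max_\theta\hat T_{\theta_*\theta}\le a$. By the definition of $\hat\theta$, also $\hat T_{\hat\theta\theta_*}\le a$. Hence $\Delta(\hat\theta,\theta_*)\le8a$. By (17),
$$\bar{\mathcal E}(\Upsilon_{\hat\theta},\Upsilon_\pi)\le2\bar{\mathcal E}(\Upsilon_{\hat\theta},\Upsilon_{\theta_*})+2\bar{\mathcal E}(\Upsilon_{\theta_*},\Upsilon_\pi)\le CH^2\{768a+8F(\theta_*)\}.$$
This proves Theorem 4.1.

If $\mathbb W_{1,\infty}(\Upsilon_\theta,\Upsilon_\pi)\le\epsilon$, then $\mathbb W_{1,\infty}(\Upsilon_\theta,\mathcal T^\pi\Upsilon_\theta)\le(1+\gamma)\epsilon$, and so $F(\theta)\le4\epsilon$. Corollary 4.2 follows by taking $\epsilon=N^{-1/(1+\alpha)}$ in the first class and $\epsilon=N^{-1/\alpha}$ in the second. ∎

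### B.2 Proof Of Theorem 4.3

Take one action, $d=1$ and $n=\lceil H\rceil$. There are two absorbing states, with rewards $+1$ and $-1$. For each $i\le k$ there is a path $y_{i,n}\to\dots\to y_{i,0}$ with zero rewards. The state $y_{i,0}$ leads to the absorbing state with reward $\theta_i$, where $\theta\in\Theta=\{-1,1\}^k$. The model consists of the resulting $2^k$ return distributions.

Set
$$p=\min\Big\{\frac1{2N},\frac1{4kCH}\Big\},\qquad b_\mu(y_{i,0})=p,\qquad b_\mu(y_{i,j})=Cp\quad(1\le j\le n).$$
Since $1+Cn\le2CH$, the paths have total mass at most $1/2$. Split the rest equally between the absorbing states. At any time, a path state has mass at most $Cp$. Each absorbing state has $b_\mu$-mass at least $1/4\ge1/C$. Thus Assumption 2.2 holds.

Draw $\theta$ uniformly. With probability $(1-p)^N\ge1/2$, no transition starts at $y_{i,0}$. On this event $\theta_i$ is uniform given the data.

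The return at $y_{i,j}$ is $\theta_i\gamma^{j+1}H$, and its two possible laws have energy distance $4\gamma^{j+1}H$. In a Hilbert space, the average squared distance from any point to two given points is at least a quarter of their squared distance. On the above event, the conditional expected error at $y_{i,j}$ is therefore at least $\gamma^{j+1}H$. The Bayes risk is at least
$$\frac12kCpH\sum_{j=1}^n\gamma^{j+1}=\frac12kCpH^2\gamma^2(1-\gamma^n)\ge\frac{kCpH^2}{16}\ge\frac1{64}\min\Big\{H,\frac{CH^2k}N\Big\}.\qquad∎$$
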